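# Leading Forms Bound the Approximate Vanishing Ideal

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient normalization, introduced to basis construction by Kera and Hasegawa, makes it possible to compute an approximate vanishing ideal without a monomial order. It also turns the tolerance $\epsilon$ into a length. We ask whether the ratio $L=R/\epsilon$, where $R$ is the radius of the data, bounds the output regardless of the number of points.

We show that (i) it does on a line but not in the plane, where the algorithm can reach arbitrarily high degree with $L<16$. We then change one step, so that candidates are generated from leading forms. We prove that (ii) the modified algorithm stops by degree $\lceil L\rceil$ and outputs at most $L^{(1+o(1))L}$ nonlinear polynomials, in every dimension and for every number of points, and that (iii) both bounds are sharp. The modification is fully numerical. It preserves correctness at $\epsilon=0$ and consistency under translation and scaling.

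## 1 Introduction

A noisy set of points $X\subset\mathbb R^n$ can be described by polynomials that almost vanish on it. Basis construction algorithms search for these polynomials one degree at a time. At each degree, they divide a space of candidates into vanishing polynomials, collected in a set $G$, and nonvanishing polynomials, collected in a set $F$. The nonvanishing polynomials generate the next candidates, and the search ends when none is found.

Kera and Hasegawa (2020) make this division with the test
$$
\|h(X)\|\le \epsilon\,\|\nabla h(X)\|.
$$
They prove that their algorithm, SBC-$\mathfrak n_{\mathrm g}$, behaves in the same way on $(X,\epsilon)$ and $(\alpha X,|\alpha|\epsilon)$. Thus $\epsilon$ acts as a spatial resolution. One would expect a bounded object, viewed at a fixed resolution, to have a description of bounded complexity. Let $R$ be the largest distance from a point of $X$ to the centroid, and let $L=R/\epsilon$. We study two forms of this expectation.

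**The terminal degree.** Is the degree at which the algorithm stops bounded by a function of $L$? Otherwise, a fixed tolerance puts no limit on the nonlinearity of the description.

**The size of the basis sets.** How many polynomials can be produced for a given $L$? Up to $n$ linear equations may be needed. We ask whether the rest of the output can be bounded independently of both $n$ and $|X|$.

Our answers are as follows.

- SBC-$\mathfrak n_{\mathrm g}$ admits no such bounds. For every $T$, we construct a planar probability density whose large samples have $L<16$ and keep the algorithm running beyond degree $T$. Two is the smallest dimension in which this happens. On a line, $|F|$ is less than twice the number of intervals of length $\epsilon$ needed to cover $X$.
- Both bounds hold once candidates are generated from the leading forms of the nonvanishing polynomials. This change keeps the order of the cost of an iteration and requires no symbolic computation.
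- We determine the worst case of the modified algorithm. The largest terminal degree is exactly $\lceil L\rceil$, and the largest number of nonlinear basis polynomials is $L^{(1+o(1))L}$.

## 2 Related Work

The quotient $\|h(X)\|/\|\nabla h(X)\|$ was used by Taubin (1991) to fit implicit curves and surfaces. Kera and Hasegawa (2020) combined it with Simple Basis Construction (SBC; Kera and Hasegawa 2019), a normalized form of Vanishing Component Analysis (Livni et al. 2013). The known size bounds for these algorithms rest on $|F|\le |X|$. The best one we know for $|G|$ is of order $n|X|$ (Kera and Hasegawa 2021, Proposition 4.5), and it does not improve when $\epsilon>0$. Later work on gradient-weighted border bases establishes stability and scaling properties (Kera and Kehrein 2025).

Wirth, Kera, and Pokutta (2023) obtained the first sample-independent bound for a basis construction algorithm, and their result is the nearest precedent for our question. For $X\subset[0,1]^n$, mean squared error tolerance $\psi$, and a sufficiently large bound on coefficients, their algorithm OAVI stops by degree $D=\lceil\log_4(1/\psi)\rceil$ and outputs at most $\binom{n+D}{D}$ elements. OAVI uses a monomial order and fixes a leading coefficient to one, so $\psi$ is not comparable with $\epsilon$. Their proof shows that a monic polynomial of high degree can be small on the whole cube. This argument does not apply to the gradient test, which is unchanged when a polynomial is rescaled. We know of no earlier sample-independent bound under gradient normalization.

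Leading forms are the classical substitute for leading monomials in the theory of H-bases (Sauer 2001), including its approximate version (Sauer 2007). We use them to make Euler's identity available. The resulting inequality is a quantitative counterpart of Lemma 2 of Kera and Hasegawa (2020), which treats polynomials whose gradient is exactly zero on $X$. Our argument on the line borrows the Vandermonde computation behind the Calogero model (Calogero 1971) and the one-dimensional many-particle Hardy inequality (Hoffmann-Ostenhof et al. 2008).

## 3 Preliminaries

Throughout, $X\subset\mathbb R^n$ is finite and $|X|\ge2$. Its vanishing ideal is $\mathcal I(X)$. We write $\mathcal P^t$ for the real polynomials of degree at most $t$, with $\mathcal P^t=\{0\}$ for $t<0$. The ideal generated by $G$ is $\langle G\rangle$.

### 3.1 From polynomials to two bilinear forms

**Definition 1 (Evaluation and gradient forms).** For polynomials $f$ and $g$, let
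$$
A(f,g)=\sum_{\boldsymbol x\in X}f(\boldsymbol x)g(\boldsymbol x),\qquad
B(f,g)=\sum_{\boldsymbol x\in X}\nabla f(\boldsymbol x)\cdot\nabla g(\boldsymbol x).
$$
We abbreviate $A(f)=A(f,f)=\|f(X)\|^2$ and $B(f)=B(f,f)=\|\nabla f(X)\|^2$.

### 3.2 Simple Basis Construction with gradient normalization

SBC-$\mathfrak n_{\mathrm g}$ receives $X$ and $\epsilon\ge0$. Initially, $F_0$ consists of one nonzero constant and $G_0=\emptyset$. Superscripts denote unions, as in $F^t=F_0\cup\dots\cup F_t$. The following steps are repeated for $t=1,2,\dots$.

**Step 1: Generate candidates.** Let $C_1^{\rm pre}=\{x_1,\dots,x_n\}$ and, for $t>1$,
$$
C_t^{\rm pre}=\{pq\mid p\in F_1,\ q\in F_{t-1}\}.\tag{1}
$$
Set $C_t=\{c-\Pi_{t-1}c\mid c\in C_t^{\rm pre}\}$, where $\Pi_{t-1}$ is the $A$-orthogonal projection onto $\operatorname{span}(F^{t-1})$.

**Step 2: Diagonalize the two forms.** Let $Z_t=\{h\in\operatorname{span}(C_t)\mid B(h)=0\}$. Solve the generalized eigenvalue problem to obtain a basis $\{h_i\}$ of a complement of $Z_t$ in $\operatorname{span}(C_t)$ such that
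$$
B(h_i,h_j)=\delta_{ij},\qquad A(h_i,h)=\lambda_iB(h_i,h)\quad\text{for all }h\in\operatorname{span}(C_t).\tag{2}
$$
The polynomials in $Z_t$ cannot be normalized and are discarded.

**Step 3: Apply the tolerance.** Put $h_i$ in $G_t$ if $\lambda_i\le\epsilon^2$, and in $F_t$ otherwise. If $F_t=\emptyset$, output $F=F^t$ and $G=G^t$. We call this $t$ the *terminal degree*.

Our statements hold for every choice of eigenvectors satisfying Eq. (2). Beyond the terminal degree, we set $F_t=G_t=\emptyset$ and $Z_t=\{0\}$.

**Remark 1.** The members of $F$ have nonzero, mutually orthogonal evaluation vectors. The spans of $F_t$ and $G_t$ are orthogonal for both $A$ and $B$. Moreover,
$$
\epsilon^2B(f)\le A(f)\quad(f\in\operatorname{span}(F_t)),\qquad
A(g)\le\epsilon^2B(g)\quad(g\in\operatorname{span}(G_t)).\tag{3}
$$

## 4 Proposed Method

To force termination, we need candidates of high degree to have large gradients. Let $E=\sum_i x_i\,\partial/\partial x_i$ be the Euler operator. If $h$ has degree $t$, then $Eh-th$ has lower degree. If $h$ is orthogonal to this remainder, then $A(Eh,h)=tA(h)$, which bounds the gradient from below.

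Step 1, however, only makes $h$ orthogonal to $F^{t-1}$. The remainder may involve vanishing polynomials that were set aside earlier. We modify the candidates so that the remainder always lies in $\operatorname{span}(F^{t-1})$. All proofs appear in the supplementary material.

### 4.1 Leading forms for a bounded terminal degree

Use coordinates whose origin is the centroid of $X$. For $q\in\operatorname{span}(C_t)$, let $\widehat q$ be its homogeneous part of degree $t$, which we call its *leading form*. We replace Eq. (1) by
$$
C_t^{\rm pre}=\{p\,\widehat q\mid p\in F_1,\ q\in F_{t-1}\}.\tag{4}
$$
Everything else is unchanged. We call the resulting algorithm SBC-LF.

**Lemma 1.** In SBC-LF, every $h\in\operatorname{span}(C_t)$ satisfies $Eh-th\in\operatorname{span}(F^{t-1})$ and
$$
\|h(X)\|\le\frac Rt\,\|\nabla h(X)\|.\tag{5}
$$

The lemma bounds the degree. In addition, at most $L^2$ linear polynomials can be nonvanishing, and all later candidates are polynomials in these. This removes the dependence on $n$.

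**Theorem 1.** Let $\epsilon>0$, $L=R/\epsilon$, and $D=\lceil L\rceil$. The terminal degree of SBC-LF is at most $D$. With $r=|F_1|$, we have $r\le\min\{n,L^2\}$, $|G_1|=n-r$, and
$$
|F|+|G\setminus G_1|\le\binom{r+D}{D}\le\bigl(e(L+1)\bigr)^{D}.
$$

### 4.2 Completeness and consistency of the output

One could bound the degree by simply interrupting SBC-$\mathfrak n_{\mathrm g}$, but the products of its last nonvanishing polynomials would then be left unexamined. SBC-LF stops because it has accounted for every polynomial. It also retains the correctness and consistency guarantees of the original algorithm.

**Proposition 1.** SBC-LF has the following properties.

1. For $\epsilon\ge0$, every polynomial in $Z_t$ is homogeneous and vanishes on $X$ together with its gradient. For every $t$,
$$\mathcal P^t\subset\operatorname{span}(F^t)+\langle G^t\cup Z_1\cup\dots\cup Z_t\rangle.$$
2. For $\epsilon=0$ and every $t$, we have $\mathcal P^t\subset\operatorname{span}(F^t)+\langle G^t\rangle$ and $\mathcal I(X)\cap\mathcal P^t\subset\langle G^t\rangle$. In particular, $\langle G\rangle=\mathcal I(X)$.
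3. Let $S(\boldsymbol x)=\alpha Q\boldsymbol x+\boldsymbol b$, where $\alpha\ne0$ and $Q$ is orthogonal. The map $h\mapsto|\alpha|\,h\circ S^{-1}$ takes an output for $(X,\epsilon)$ to an output for $(S(X),|\alpha|\epsilon)$.

### 4.3 Compute leading forms without expansion

Step 2 returns each basis polynomial as a linear combination $q=C_t\boldsymbol v$ of the candidates. In SBC-LF, its leading form is the same combination of the pre-candidates:
$$
\widehat q=C_t^{\rm pre}\boldsymbol v.
$$
The values and gradients of the pre-candidates are already available. Those of $\widehat q$ therefore cost as much as those of $q$, and no monomial coefficient is needed.

With the usual cubic cost for eigenvalue problems, the first iteration takes $O(n^2|X|+n^3)$ operations. By Theorem 1, all remaining iterations together take $O(n|X|)$ operations, with a constant depending only on $L$.

## 5 Results

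We analyze the algorithms on three kinds of data. Planar data separate SBC-$\mathfrak n_{\mathrm g}$ from SBC-LF, high-dimensional data show that Theorem 1 is sharp, and data on a line admit a finer bound.

### 5.1 Unbounded degree in the plane

**Theorem 2.** Fix $0<\epsilon\le1/4$. For every positive integer $T$, there is a compactly supported probability density on $\mathbb R^2$ with the following property. Almost surely, every sufficiently long initial segment $X$ of a sequence of independent samples has $R<4$, and SBC-$\mathfrak n_{\mathrm g}$ on $(X,\epsilon)$ has terminal degree greater than $T$. Its output satisfies $|F|>T$ and $|G|>T/4$.

For $\epsilon=1/4$, SBC-LF stops by degree 16 on the same data. Placing the data in a coordinate plane gives counterexamples in every dimension $n\ge2$, because the extra coordinates are removed at degree one.

The construction starts from a distribution on the lines $y=\pm1$ for which $(y^2-1)^2$ becomes a candidate at degree four. This polynomial and its gradient both vanish on the lines. A much lighter population on a second pair of lines therefore decides the gradient test, and the algorithm effectively starts again on that population. The process can be repeated. From the third pair onward, we place the lines at critical points of the polynomial accumulated so far, which keeps the gradients small as the degree increases.

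### 5.2 Sharpness of the bounds

**Theorem 3.** The following statements hold for SBC-LF.

1. For every $L>1$, there is an input with $R/\epsilon=L$ whose terminal degree is $\lceil L\rceil$.
2. As $L\to\infty$, the maximum number of nonlinear polynomials in $F\cup G$, over all dimensions and all inputs with $R/\epsilon=L$, is $L^{(1+o(1))L}$.

The first statement is attained by the vertices of a cube. The second uses a union of cubes indexed by the words of a parity-check code.

### 5.3 Clusters on a line

For $n=1$, the two algorithms have the same candidate spaces, and the terminal degree equals $|F|$. This number is controlled by the clusters in the data, however far apart or unequal in size they are.

**Theorem 4.** Let $\epsilon>0$, and suppose that $X\subset\mathbb R$ is covered by $N$ intervals of length $\delta>0$. If $\delta\le\epsilon$, then $|F|<2N$. If $\delta\le\epsilon\sqrt{2/N}$, then $|F|\le N$.

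## 6 Conclusion

The resolution $\epsilon$ limits the output of gradient-normalized basis construction on a line, but fails to do so in every higher dimension. Generating candidates from leading forms restores this control. The resulting bounds are sharp and depend only on $R/\epsilon$.

The populations in Theorem 2 have mass ratios at least doubly exponential in $T$. The theorem therefore excludes a sample-independent guarantee, but does not show that long runs occur at practical sample sizes. We have not determined the worst-case growth of the original algorithm's terminal degree with $|X|$, nor compared the two algorithms experimentally. It also remains open whether SBC-LF satisfies a covering bound like Theorem 4 in higher dimensions.

## References

Calogero, F. 1971. Solution of the one-dimensional N-body problems with quadratic and/or inversely quadratic pair potentials. *Journal of Mathematical Physics* 12.

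Hoffmann-Ostenhof, M.; Hoffmann-Ostenhof, T.; Laptev, A.; and Tidblom, J. 2008. Many-particle Hardy inequalities. *Journal of the London Mathematical Society* 77.

Kera, H., and Hasegawa, Y. 2019. Spurious vanishing problem in approximate vanishing ideal. arXiv:1901.08798.

Kera, H., and Hasegawa, Y. 2020. Gradient boosts the approximate vanishing ideal. *AAAI*. arXiv:1911.04174.

Kera, H., and Hasegawa, Y. 2021. Monomial-agnostic computation of vanishing ideals. arXiv:2101.00243.

Kera, H., and Kehrein, A. 2025. Gradient-weighted, data-driven normalization for approximate border bases: concept and computation. arXiv:2506.09529.

Livni, R.; Lehavi, D.; Schein, S.; Nachlieli, H.; Shalev-Shwartz, S.; and Globerson, A. 2013. Vanishing component analysis. *ICML*.

Sauer, T. 2001. Gröbner bases, H-bases and interpolation. *Transactions of the American Mathematical Society* 353:2293–2308.

Sauer, T. 2007. Approximate varieties, approximate ideals and dimension reduction. *Numerical Algorithms* 45.

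Taubin, G. 1991. Estimation of planar curves, surfaces, and nonplanar space curves defined by implicit equations with applications to edge and range image segmentation. *IEEE Transactions on Pattern Analysis and Machine Intelligence* 13.

Wirth, E.; Kera, H.; and Pokutta, S. 2023. Approximate vanishing ideal computations at scale. *ICLR*. arXiv:2207.01236.

---

# Supplementary Material

## S1 Proof of Lemma 1 and Theorem 1

### Proof of Lemma 1

The centroid is the origin, so $C_1=C_1^{\rm pre}$ and $F_1$ consists of linear forms. By Eq. (4), every member of $\operatorname{span}(C_t^{\rm pre})$ is a form of degree $t$. The projection $\Pi_{t-1}$ takes values in $\mathcal P^{t-1}$. Hence $I-\Pi_{t-1}$ is a bijection from $\operatorname{span}(C_t^{\rm pre})$ to $\operatorname{span}(C_t)$, with inverse $h\mapsto\widehat h$. In particular,
$$
h=\widehat h-\Pi_{t-1}\widehat h.\tag{S1}
$$
Write $\widehat F_s=\{\widehat f\mid f\in F_s\}$ and $\widehat F_0=F_0$. Equation (S1) and induction give
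$$
\operatorname{span}(F^t)=\operatorname{span}(\widehat F_0)\oplus\dots\oplus\operatorname{span}(\widehat F_t).\tag{S2}
$$
The operator $E$ multiplies a form of degree $s$ by $s$, so it preserves these spaces. For $h\in\operatorname{span}(C_t)$, it follows that
$$
Eh-th=(t-E)\Pi_{t-1}\widehat h\in\operatorname{span}(F^{t-1}).
$$
The polynomial $h$ is $A$-orthogonal to this space. Also, $|Eh(\boldsymbol x)|\le R\|\nabla h(\boldsymbol x)\|$ on $X$. Therefore
$$
tA(h)=A(Eh,h)\le R\sqrt{B(h)A(h)},
$$
which proves Eq. (5). ∎

### Proof of Theorem 1

By Lemma 1, every eigenvalue at degree $t$ is at most $R^2/t^2$. For $t\ge L$, this is at most $\epsilon^2$, so $F_t=\emptyset$.

At degree one, Eq. (2) is the eigenvalue problem of the covariance matrix $|X|^{-1}\sum_{\boldsymbol x\in X}\boldsymbol x\boldsymbol x^\top$, and $Z_1=\{0\}$. Its trace is at most $R^2$. Thus $r\epsilon^2\le R^2$ and $|G_1|=n-r$.

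For $t\ge2$, the leading forms of $F_t\cup G_t$ are linearly independent by Eq. (S1). By Eq. (4) and induction, they are forms of degree $t$ in the $r$ members of $F_1$. Summing dimensions through degree $D$, and including $F_0$ and $F_1$, gives
$$
|F|+|G\setminus G_1|\le\binom{r+D}{D}\le\left(e\left(1+\frac rD\right)\right)^D.
$$
Finally, $r/D\le L$. ∎

## S2 Proof of Proposition 1

**Statement 1.** Let $z\in Z_t$. Its gradient vanishes on $X$, and so does $z$ by Eq. (5). Thus $Ez-tz$ vanishes on $X$ and belongs to $\operatorname{span}(F^{t-1})$. Evaluation is injective on this space, so $Ez=tz$. Hence $z$ is homogeneous.

Let $V^t=\operatorname{span}(F^t)$ and $J_t=\langle G^t\cup Z_1\cup\dots\cup Z_t\rangle$. Products of spaces below denote spans of products. Steps 1–3 give $C_s^{\rm pre}\subset V^s+J_s$ for every $s\ge1$. This proves $\mathcal P^1\subset V^1+J_1$. Together with Eqs. (4) and (S2), it also gives $V^1V^{t-1}\subset V^t+J_t$. By induction,
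$$
\mathcal P^t=\mathcal P^1\mathcal P^{t-1}\subset(V^1+J_1)(V^{t-1}+J_{t-1})\subset V^t+J_t.
$$

**Statement 2.** If $\epsilon=0$, then $J_t\subset\mathcal I(X)$. Since evaluation is injective on $V^t$, Statement 1 implies $\mathcal I(X)\cap\mathcal P^t\subset J_t$. For $z\in Z_t$, each partial derivative lies in $\mathcal I(X)\cap\mathcal P^{t-1}$, so $z=Ez/t\in J_{t-1}$. Induction yields $J_t=\langle G^t\rangle$.

**Statement 3.** The stated map preserves $B$ and multiplies $A$ by $\alpha^2$. It respects products up to a nonzero scalar. Since $S$ maps centroid to centroid, it also commutes with taking leading forms. By induction, it preserves the candidate spaces and multiplies the eigenvalues by $\alpha^2$. The squared tolerance is multiplied by the same factor. ∎

## S3 Proof of Theorem 2

The variables in this section are $x$ and $y$. By increasing $T$, we may assume $T=4K+3$. We first construct explicit spaces $W_0,\dots,W_T$. We then choose the density so that every polynomial in $W_t$ is approximated by one in $\operatorname{span}(F_t)$.

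### One pair of lines

Let $\nu$ be the probability measure
$$
\nu=\tfrac12\delta_1+\tfrac{11}{40}\delta_0+\tfrac9{40}\operatorname{Unif}\bigl[-\sqrt{20/3},\sqrt{20/3}\bigr].
$$
Its moments of orders one through six are $\frac12,1,\frac12,\frac52,\frac12,\frac{421}{42}$. Consequently,
$$
P_0=1,\qquad P_1=x-\tfrac12,\qquad P_2=x^2-1,\qquad P_3=x^3-3x+1
$$
are orthogonal in $L^2(\nu)$, with squared norms $1,\frac34,\frac32,\frac{127}{42}$.

Define the following six polynomials. The middle three columns give restrictions to $y=1$. The last column is $\int\|\nabla u(x,1)\|^2d\nu\big/\int u(x,1)^2d\nu$.

| Polynomial $u$ | Value | $\partial_xu$ | $\partial_yu$ | Quotient |
|---|---|---|---|---|
| $u_1=y$ | $P_0$ | $0$ | $P_0$ | $1$ |
| $v_1=x-y/2$ | $P_1$ | $1$ | $-P_0/2$ | $5/3$ |
| $u_2=xy-(y^2+1)/4$ | $P_1$ | $1$ | $P_1$ | $7/3$ |
| $v_2=x^2-1$ | $P_2$ | $2x$ | $0$ | $8/3$ |
| $u_3=y(x^2-1)$ | $P_2$ | $2x$ | $P_2$ | $11/3$ |
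| $v_3=x^3-3x+(3y-y^3)/2$ | $P_3$ | $3P_2$ | $0$ | $567/127$ |

Let $U_0=\operatorname{span}\{1\}$ and $U_j=\operatorname{span}\{u_j,v_j\}$ for $j=1,2,3$. Every $u\in U_j$ has the following properties.

- **(P1)** $u(-x,-y)=(-1)^ju(x,y)$.
- **(P2)** Both $u(x,1)$ and $\partial_yu(x,1)$ are $\nu$-orthogonal to all polynomials of degree at most $j-2$. If $u\ne0$, then $u(x,1)\ne0$.
- **(P3)** $\int\|\nabla u(x,1)\|^2d\nu\le9\int u(x,1)^2d\nu$.

The first two can be read from the table. The third follows from the Cauchy–Schwarz inequality, because the restrictions of $u_j$ and $v_j$ are orthogonal and their quotients sum to less than nine.

Direct expansion gives
$$
\begin{aligned}
u_3&=yv_2,\\
v_3&=(x-8y)v_2+(8x+2y)u_2-6u_1,\\
(y^2-1)^2&=2xu_3-2yv_3-4u_2.
\end{aligned}\tag{S3}
$$

### Many pairs of lines

We choose distinct heights $y_0,\dots,y_K\in[1,3]$ and put
$$
H_k(y)=\prod_{i<k}\left(\frac{y^2}{y_i^2}-1\right)^2\qquad(0\le k\le K+1).
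$$
Start with $y_0=3$ and $y_1=1$. For $k\ge2$, use Rolle's theorem to choose a critical point $y_k$ of $H_k$ strictly between two consecutive positive roots. Then $H_k(y_k)>0$ for every $k\le K$. The number
$$
\beta_k=H_k'(y_k)/H_k(y_k)
$$
equals $-1/2$ for $k=1$ and is zero otherwise.

Let $\mu_k$ be the average of the images of $\nu$ under $x\mapsto(x,y_k)$ and $x\mapsto(-x,-y_k)$. Define
$$
A_k(f,g)=\int fg\,d\mu_k,\qquad B_k(f,g)=\int\nabla f\cdot\nabla g\,d\mu_k.
$$
For $0\le k\le K$ and $0\le j\le3$, define
$$
W_{4k+j}=\{H_k(y)\,u(x,y/y_k)\mid u\in U_j\}\subset\mathcal P^{4k+j}.
$$

**Lemma S1.** Let $t=4k+j\le T$, where $0\le j\le3$.

(a) If $t\ge1$, then $W_t\subset xW_{t-1}+yW_{t-1}+\sum_{s<t}W_s$.

(b) If $h\in W_t$ and $p\in H_k\mathcal P^{j-1}$, then $A_k(h,p)=0$.

(c) The space $W_t$ has a basis such that, for each basis element $h$, there are $\kappa\in[0,49/4]$ and $h'\in\sum_{4k\le s<t}W_s$ with
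$$
B_k(h,p)=\kappa A_k(h,p)+A_k(h',p)\qquad\text{for all }p\in H_k\mathcal P^j.
$$

*Proof.* (a) The cases $j=1,2$ follow from $U_1=\operatorname{span}\{x,y\}$. For $j=3$, substitute $y/y_k$ for $y$ in the first two identities of Eq. (S3), and multiply by $H_k$. The same operation on the third identity gives the claim for $W_{4k+4}=\operatorname{span}\{H_{k+1}\}$.

(b) The polynomial $H_k$ is constant on the support of $\mu_k$. Consider $p=H_kq$, where $q$ is a monomial. If $\deg q=j-1$, the integral vanishes by (P1) and the central symmetry of $\mu_k$. If $\deg q\le j-2$, it vanishes on each line by (P1) and (P2).

(c) The null space of $A_k$ in $H_k\mathcal P^j$ is
$$
\mathcal N=H_k\cdot(y^2-y_k^2)\,\mathcal P^{j-2},
$$
because $\mu_k$ has infinite support on each line. It has codimension $2j+1$. By (b) and (P2), the spaces $W_{4k},\dots,W_t$ are mutually $A_k$-orthogonal, and $A_k$ is positive definite on each. Their dimensions sum to $2j+1$. Hence
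$$
H_k\mathcal P^j=W_{4k}\oplus\dots\oplus W_t\oplus\mathcal N.\tag{S4}
$$

For $h=H_k(y)u(x,y/y_k)\in W_t$, we have
$$
\nabla h(x,y_k)=H_k(y_k)\,\bigl(\partial_xu,\ \beta_ku+y_k^{-1}\partial_yu\bigr)(x,1).\tag{S5}
$$
If $p=H_k\cdot(y^2-y_k^2)q\in\mathcal N$, then $\nabla p=(0,2yH_kq)$ on the two lines. Since $\deg q\le j-2$, Eq. (S5), (P1), and (P2) imply $B_k(h,p)=0$.

Equation (S5), (P3), and $y_k\ge1$ also give
$$
\sqrt{B_k(h,h)}\le(3+|\beta_k|)\sqrt{A_k(h,h)}\le\tfrac72\sqrt{A_k(h,h)}.
$$
Choose a basis of $W_t$ that diagonalizes $A_k$ and $B_k$. If $h$ is a basis element, its eigenvalue $\kappa=B_k(h,h)/A_k(h,h)$ is at most $49/4$. The functional $B_k(h,\cdot)-\kappa A_k(h,\cdot)$ vanishes on $W_t\oplus\mathcal N$. By Eq. (S4), it equals $A_k(h',\cdot)$ for some $h'\in\sum_{4k\le s<t}W_s$. ∎

### Choice of the density

For a large parameter $M$, set
$$
w_k=M^{2^{K+1-k}}\quad(0\le k\le K+1),\qquad
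\mu=\sum_{k=0}^Kw_k\mu_k,\qquad \omega=\sum_{k=0}^Kw_k.
$$
Thus $w_k=w_{k+1}^2$ and $w_{K+1}=M$. Call a finite set $X$ *admissible* if it satisfies three conditions:

- It lies in the disc of radius four about the origin.
- No nonzero polynomial in $\mathcal P^T$ vanishes on it.
- Each moment of degree at most $2T$ of $\frac{\omega}{|X|}\sum_{\boldsymbol x\in X}\delta_{\boldsymbol x}$ differs from that of $\mu$ by at most one.

The support of $\mu$ lies in the open disc of radius four, since $20/3+9<16$. Convolve $\mu/\omega$ with the uniform distribution on a small disc about the origin. If that disc is small enough, we obtain a centrally symmetric density with compact support in the open disc of radius four. Its moments through degree $2T$ are within $1/(2\omega)$ of those of $\mu/\omega$.

Almost surely, samples from this density are distinct, and no nonzero member of $\mathcal P^T$ vanishes on the first $\dim\mathcal P^T$ of them. By the strong law of large numbers, all sufficiently large samples are admissible. Their centroids tend to zero, so eventually $R<4$.

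It remains to analyze an arbitrary admissible set when $M$ is sufficiently large. Multiply $A$ and $B$ by $\omega/|X|$. This changes no projection, eigenvalue, or span in the algorithm. Let $|g|$ be the Euclidean norm of the coefficients of $g$, and put
$$
\|g\|_*^2=A(g)+B(g).
$$
Implied constants below may depend on $K$, $\epsilon$, and polynomials fixed independently of $M$. They do not depend on $M$ or $X$. For $f,g\in\mathcal P^T$, admissibility gives
$$
A(f,g)=\sum_{k=0}^Kw_kA_k(f,g)+O(|f||g|),\tag{S6}
$$
and the same formula holds for $B$.

Let $\rho_kg$ be the remainder of $g$ on division by $H_k$ with respect to $y$. This division does not increase total degree. In particular, $g-\rho_kg\in H_k\mathcal P^{s-4k}$ for $g\in\mathcal P^s$.

**Lemma S2.** Let $M$ be sufficiently large, let $0\le k\le K$, and fix a multiple $h\in\mathcal P^T$ of $H_k$. Uniformly over $g\in\mathcal P^{4k+3}$, we have $|g|=O(\|g\|_*/w_{k+1})$ and
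$$
\begin{aligned}
A(h,g)&=w_kA_k(h,g-\rho_kg)+O(\|g\|_*),\\
B(h,g)&=w_kB_k(h,g-\rho_kg)+O(\|g\|_*).
\end{aligned}
$$

*Proof.* A polynomial that vanishes together with its gradient at infinitely many points of a line is divisible by the square of the line's equation. For $1\le l\le K+1$, the null space of $\sum_{i<l}(A_i+B_i)$ in $\mathcal P^T$ therefore consists of the multiples of $H_l$. This is also the kernel of $\rho_l$. Equivalence of norms on the quotient, Eq. (S6), and $w_{l-1}=w_l^2$ give
$$
w_l^2|\rho_lg|^2=O(\|g\|_*^2+|g|^2)\qquad(g\in\mathcal P^T).
$$
For $l=K+1$, we have $\rho_lg=g$ and $w_l=M$. Thus $|g|=O(\|g\|_*/M)$ for large $M$. Substituting this back yields
$$
|\rho_lg|=O(\|g\|_*/w_l).\tag{S7}
$$
This also holds for $l=0$, since $\rho_0=0$. If $g\in\mathcal P^{4k+3}$, then $\rho_{k+1}g=g$, which proves the first claim.

Now expand $A(h,g)$ using Eq. (S6). The terms with index below $k$ vanish. The terms with index above $k$, together with the error term, contribute $O(w_{k+1}|g|)=O(\|g\|_*)$. Finally, $w_kA_k(h,\rho_kg)=O(\|g\|_*)$ by Eq. (S7). The proof for $B$ is identical, because $\nabla h$ also vanishes on the earlier lines. ∎

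### Following the algorithm

We prove by induction on $t\le T$ that, for all sufficiently large $M$,
$$
\text{for each fixed }h\in W_t,\text{ there is }f\in\operatorname{span}(F_t)\text{ with }\|f-h\|_*=O(1).\tag{S8}
$$
By Lemma S2, this implies $|f-h|=O(1/M)$. Hence $F_t\ne\emptyset$ for large $M$, and the algorithm continues. At $t=1$, it also implies $\operatorname{span}(F^1)=\mathcal P^1$.

The case $t=0$ is immediate. Suppose that the claim holds below $t=4k+j$. Write $V=\operatorname{span}(F^{t-1})$ and $\Pi=\Pi_{t-1}$. By linearity, it suffices to treat a basis element $h$ from Lemma S1(c).

**The projection of $h$ is bounded.** Decompose $v\in V$ along $F_0,\dots,F_{t-1}$. Equation (3), $A$-orthogonality, and the Cauchy–Schwarz inequality give
$$
\|v\|_*^2\le(1+t/\epsilon^2)A(v).\tag{S9}
$$
In particular, $\Pi$ has operator norm $O(1)$ for $\|\cdot\|_*$.

Apply Lemma S2 to $g=\Pi h\in\mathcal P^{t-1}$. The main term vanishes by Lemma S1(b), so
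$$
A(\Pi h)=A(h,\Pi h)=O(\|\Pi h\|_*).
$$
Together with Eq. (S9), this gives $\|\Pi h\|_*=O(1)$.

**A candidate lies near $h$.** Multiplication by $x$ or $y$ has operator norm $O(1)$ for $\|\cdot\|_*$, because $X$ lies in a fixed disc. By Lemma S1(a) and the induction hypothesis, there are $f_1,f_2\in\operatorname{span}(F_{t-1})$ and $f_3\in V$ such that
$$
\|xf_1+yf_2+f_3-h\|_*=O(1).
$$
Set $c=(I-\Pi)(xf_1+yf_2+f_3)$. Then $c\in\operatorname{span}(C_t)$. For $t=1$ this is the definition of $C_1$, and for $t>1$ it follows from $\operatorname{span}(F^1)=\mathcal P^1$. The bounds on $\Pi$ and $\Pi h$ yield
$$
\|c-h\|_*=O(1).\tag{S10}
$$

**The vanishing component of $c$ is bounded.** Admissibility implies that every member of $Z_t$ is constant. Since candidates are $A$-orthogonal to constants, $Z_t=\{0\}$. We can therefore write $c=f+g$ with $f\in\operatorname{span}(F_t)$ and $g\in\operatorname{span}(G_t)$. By Remark 1 and Eq. (S10),
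$$
A(h,g)=A(g)+O(\|g\|_*),\qquad B(h,g)=B(g)+O(\|g\|_*).
$$
Apply Lemma S1(c) with $p=g-\rho_kg$, and apply Lemma S2 to both $h$ and $h'$. We obtain
$$
B(h,g)=\kappa A(h,g)+A(h',g)+O(\|g\|_*).
$$
By induction, $h'$ lies within $O(1)$ of $V$ in $\|\cdot\|_*$. Since $g$ is $A$-orthogonal to $V$, we have $A(h',g)=O(\|g\|_*)$. It follows that
$$
B(g)-\kappa A(g)=O(\|g\|_*).
$$
On the other hand, $A(g)\le\epsilon^2B(g)$ and $\kappa\epsilon^2\le49/64$. Thus
$$
B(g)-\kappa A(g)\ge\tfrac{15}{64}B(g)\ge\frac{15}{64(1+\epsilon^2)}\|g\|_*^2.
$$
Hence $\|g\|_*=O(1)$, and $f=c-g$ satisfies Eq. (S8).

This completes the induction. The terminal degree exceeds $T$, and $|F|>T$.

**Counting vanishing polynomials.** Let $t=4k+2$ and $h=H_k\cdot(y^2-y_k^2)$. Then $h\in yW_{t-1}+W_{t-2}$ and $A_k(h,\cdot)=0$. These facts can replace Lemma S1(a) and (b) in the derivation of Eq. (S10). Hence there is $c\in\operatorname{span}(C_t)$ with $\|c-h\|_*=O(1)$.

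By Eq. (S6), $A(h)=O(w_{k+1})$. Since $B_k(h,h)>0$, the quantity $B(h)$ has order $w_k=w_{k+1}^2$. Thus $A(c)<\epsilon^2B(c)$ for large $M$. By Eq. (3), $c\notin\operatorname{span}(F_t)$, so $G_t\ne\emptyset$. This holds for $k=0,\dots,K$, and therefore $|G|\ge K+1>T/4$. ∎

## S4 Proof of Theorem 3

Write $f\equiv g$ if $f$ and $g$ have the same values and gradients on $X$.

**Lemma S3.** Suppose that $X$ is invariant under changing the sign of any one coordinate. Let $\xi_1,\dots,\xi_d$ be distinct coordinate variables, and put $m_t=\xi_1\cdots\xi_t$. Assume that $A(m)>\epsilon^2B(m)$ for every $m\in\{\xi_1,\dots,\xi_d,m_1,\dots,m_d\}$. Then, in SBC-LF, $\operatorname{span}(F_t)$ contains a form $f_t\equiv m_t$ of degree $t$ for each $1\le t\le d$.

*Proof.* The centroid is zero by symmetry. Let $m$ be one of the listed monomials, and let $t$ be its degree. Every other monomial $m'$ of degree at most $t$ omits a variable of $m$. Changing the sign of that variable shows that $A(m,m')=B(m,m')=0$. Since $A(m)>0$ and $Em=tm$, we also have $B(m)>0$. Therefore
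$$
A(m,h)=\lambda B(m,h)\quad(h\in\mathcal P^t),\qquad \lambda=A(m)/B(m)>\epsilon^2.
$$

Suppose that $c\in\operatorname{span}(C_t^{\rm pre})$ and $c\equiv m$. Then $\Pi_{t-1}c=0$, so $c\in\operatorname{span}(C_t)$. For $h_i\in G_t$, Eq. (2) gives $(\lambda-\lambda_i)B(c,h_i)=0$, and hence $B(c,h_i)=0$. Thus $c=f+z$ with $f\in\operatorname{span}(F_t)$ and $z\in Z_t$. By Proposition 1, $f$ is homogeneous and $f\equiv m$.

Taking $c=\xi_i$ and using $Z_1=\{0\}$ shows that each $\xi_i$ belongs to $\operatorname{span}(F_1)$. Given $f_{t-1}$, take $c=\xi_tf_{t-1}$. This lies in $\operatorname{span}(C_t^{\rm pre})$ because $f_{t-1}$ is its own leading form. The claim follows by induction. ∎

**Statement 1.** Let $d=\lceil L\rceil-1$, $X=\{-1,1\}^d$, and $\epsilon=\sqrt d/L$. Then $R/\epsilon=L$. A squarefree monomial $m$ of degree $t\ge1$ satisfies
$$
B(m)/A(m)=t\le d<L^2/d=\epsilon^{-2}.
$$
Lemma S3 gives $F_d\ne\emptyset$. By Theorem 1, the terminal degree is $d+1=\lceil L\rceil$.

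**Statement 2.** The upper bound is Theorem 1. For the lower bound, let $L$ be large and set
$$
k=\lceil\log L\rceil,\qquad q=\lfloor L/k^2\rfloor,\qquad \ell=\lfloor L/k\rfloor-q,\qquad d=k\ell.
$$
Then $d+kq\le L$. Divide $d$ positions into $\ell$ consecutive blocks of length $k$. Let $\mathcal C\subset(\mathbb Z/q\mathbb Z)^d$ consist of the words whose entries sum to zero in each block. Thus $|\mathcal C|=q^{(k-1)\ell}$.

Index the standard basis vectors $\boldsymbol e_a$ of $\mathbb R^q$ by $\mathbb Z/q\mathbb Z$, and define
$$
X=\{(\sigma_1\boldsymbol e_{a_1},\dots,\sigma_d\boldsymbol e_{a_d})\mid \boldsymbol a\in\mathcal C,\ \boldsymbol\sigma\in\{-1,1\}^d\}\subset(\mathbb R^q)^d.
$$
This set is invariant under coordinate sign changes and has $R=\sqrt d$. Take $\epsilon=\sqrt d/L$.

Fix $\boldsymbol a\in\mathcal C$, and let $\xi_i$ be coordinate $a_i$ of the $i$-th copy of $\mathbb R^q$. The fraction of words in $\mathcal C$ that agree with $\boldsymbol a$ on a set $I$ of positions is
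$$
p(I)=\prod_{\text{blocks }J}q^{-\min\{|I\cap J|,\ k-1\}}.
$$
For $m=\prod_{i\in I}\xi_i$, we have $A(m)=|X|\,p(I)$ and $B(m)=|X|\sum_{i\in I}p(I\setminus\{i\})$. Hence $B(\xi_i)/A(\xi_i)=q$. If $t=sk+b$ with $0\le b<k$, then
$$
B(m_t)/A(m_t)=sk+bq.
$$
All these quotients are less than $d+kq\le L\le L^2/d=\epsilon^{-2}$.

By Lemma S3, $\operatorname{span}(F_d)$ contains a polynomial with evaluation vector $m_d(X)$. For different words $\boldsymbol a$, these vectors are nonzero and have disjoint supports. Therefore
$$
|F_d|\ge q^{(k-1)\ell}=L^{(1-o(1))L},
$$
since $(k-1)\ell=(1-o(1))L$ and $\log q=(1-o(1))\log L$. ∎

## S5 Proof of Theorem 4

For $n=1$, each nonempty $F_t$ consists of one polynomial of degree $t$. Fix $2\le s\le|F|$. Rescale the first $s$ members of $F$ to obtain $A$-orthonormal polynomials $p_0,\dots,p_{s-1}$. The first is constant and the others are nonvanishing in Step 3, so
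$$
\sum_{i<s}B(p_i)<\frac{s-1}{\epsilon^2}.\tag{S11}
$$

Let $\Delta(x_1,\dots,x_s)=\det(p_{i-1}(x_j))_{i,j=1}^s$. Expanding the determinant and using orthonormality gives $\sum_{X^s}\Delta^2=s!$. The cofactors of any one column are mutually orthogonal on $X^{s-1}$, and each has squared norm $(s-1)!$. Expanding $\partial\Delta/\partial x_j$ along column $j$ therefore gives
$$
\sum_{X^s}\|\nabla\Delta\|^2=s!\sum_{i<s}B(p_i).\tag{S12}
$$

The polynomial $\Delta$ is a constant multiple of $\prod_{i<j}(x_j-x_i)$. At a tuple with distinct entries,
$$
\frac{\|\nabla\Delta\|^2}{\Delta^2}
=\sum_i\left(\sum_{j\ne i}\frac1{x_i-x_j}\right)^2
=2\sum_{i<j}\frac1{(x_i-x_j)^2}.
$$
The cross terms cancel in triples because
$$
\frac1{(a-b)(a-c)}+\frac1{(b-a)(b-c)}+\frac1{(c-a)(c-b)}=0.
$$

Assign each entry to one covering interval that contains it. At least $s-N$ pairs share an interval. Hence
$$
\|\nabla\Delta\|^2\ge\frac{2(s-N)}{\delta^2}\,\Delta^2
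$$
at every tuple in $X^s$ with distinct entries. The inequality also holds at the remaining tuples, where $\Delta=0$. Summing and using Eqs. (S11) and (S12), we obtain
$$
\frac{2(s-N)}{\delta^2}<\frac{s-1}{\epsilon^2}.
$$
If $\delta\le\epsilon$, this fails for $s=2N$, so $|F|<2N$. If $\delta\le\epsilon\sqrt{2/N}$, it fails for $s=N+1$, so $|F|\le N$. ∎
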